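# The Computational Cost of Learning to Bound the Multi-class Bayes Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayes error rate of an $m$-class problem can be bounded from $n$ labeled samples by counting the dichotomous edges of one global minimal spanning tree. Yasaei Sekeh, Oselio and Hero proposed this count as a log-linear alternative to building a tree for each pair of classes. However, no near-linear worst-case algorithm for the tree is known in dimension $d\ge4$.

We show that in every fixed dimension the global count, divided by $n$, can be estimated without bias and with root mean squared error $\varepsilon$ in expected time $O(n\log n+\varepsilon^{-2})$. Log-linear time therefore suffices for error $o(n^{-1/2})$. For the pairwise count the time is $O(mn\log n+m^2\varepsilon^{-2})$.

We then prove two worst-case lower bounds for these statistics. Suppose that $d\ge3$ and that the norm is accessible only through evaluations. For $n\ge16m$ and $\varepsilon\le1/32$, the two counts require $\Theta(\min\{n,1/\varepsilon\}^2)$ and $\Theta(\min\{n,m/\varepsilon\}^2)$ evaluations, respectively. For the Euclidean norm, the Orthogonal Vectors Hypothesis implies that the exponent $2\beta$ for the global count at accuracy $n^{-\beta}$, $1/2<\beta\le1$, cannot be lowered by an amount independent of $d$.

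**Index Terms:** Bayes error rate, multi-class classification, Friedman–Rafsky statistic, minimal spanning tree, computational lower bounds.

## I. Introduction

Bounds on the Bayes error rate (BER) let one compare feature sets or network layers without training a classifier on each. Such a bound should be cheap to compute, and it need not be computed more precisely than the sample supports. This paper studies how its cost depends on the precision required.

Let $(\mathbf x_i,y_i)$, $i=1,\dots,n$, be a labeled sample in $\mathbb R^d$ from $m$ classes with priors $p_k$ and densities $f_k$. The BER is $P_e=1-\int\max_kp_kf_k$. Yasaei Sekeh, Oselio and Hero [1] bound it using generalized Henze–Penrose (GHP) integrals:

$$
\frac{m-1}{m}\left[1-\Big(1-\frac{mG}{m-1}\Big)^{1/2}\right]\le P_e\le G,\qquad G=2\sum_{i<j}\int\frac{p_if_i\,p_jf_j}{\sum_kp_kf_k}. \tag{1}
$$

These are also the Cover–Hart inequalities [2]. Extending [3], [4], the authors of [1] estimate $G$ from a minimal spanning tree (MST) of the whole sample. They count its *dichotomous* edges, those whose endpoints have different labels. The earlier pairwise method [5] builds $\binom m2$ trees.

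Two computational advantages are put forward in [1]: the global estimate takes log-linear time, and it is cheaper than the pairwise estimate. Neither is proved there as a worst-case statement. The first is obstructed by the cost of exact MSTs. The second does not follow from the number of trees, since all the trees are determined by the same $\binom n2$ distances. We prove versions of both, with matching lower bounds in the two models described below.

### A. Related Work

Exact Euclidean MSTs are closely tied to the bichromatic closest pair (BCP) problem [6]. For fixed $d\ge3$, both can be solved in expected time $O(n^{2-2/(\lceil d/2\rceil+1)})$ [7]. Near-linear time was recently obtained for $d=3$ [8]. In higher dimensions, near-linear bounds such as [9] depend on regularity of the data. Conditional quadratic lower bounds for BCP were proved in successively smaller dimensions in [10], [11], [12].

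The *weight* of an MST can be estimated by randomly truncated searches [13], [14]. A tree of almost minimal weight can have very different edge counts, so weight approximations do not give the statistic of [1].

The closest work is that of Patlin and van den Brand [15], who sample a uniform MST edge by halting Prim's algorithm at random. On the complete graph of a data set, this costs $\tilde O(n)$ per edge, or $\tilde O(n^2)$ at accuracy $n^{-1/2}$. We use their idea of a halted search, together with the randomized truncation levels familiar from unbiased Monte Carlo [16].

Our preprocessing uses well-separated pairs [17] and Yao's cone argument [18]. It is a variant of the reductions to BCP instances of linear total size in [19], [8]. Parabolic unit balls, which we use in a lower bound, come from work on unit distances [20].

### B. Contribution

Our first contribution is a weighted sampler of MST edges. In fixed dimension, after $O(n\log n)$ preprocessing, each draw takes *constant* expected time and estimates the normalized edge count with *bounded* variance. To our knowledge, no earlier algorithm reaches accuracy $n^{-1/2}$ in near-linear worst-case time for $d\ge4$.

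Our second contribution is a construction showing that the terms $\varepsilon^{-2}$ and $m^2\varepsilon^{-2}$ are necessary until they reach $n^2$. This holds up to constants for a black-box norm in dimension $d\ge3$. For the Euclidean norm it holds conditionally, for exponents that do not depend on $d$ and in the range given in Theorem 3.

### C. Organization of the paper

Section II defines the statistics and the model of computation. Section III states the upper and lower bounds. Section IV describes the estimator and its statistical accuracy, and Section V concludes. Proofs are in the Appendix.

## II. The FR Statistic and Its Generalization

A *data set* consists of $n$ distinct points of $\mathbb R^d$ divided into $m\ge2$ nonempty classes. Write $|\cdot|$ for the Euclidean norm and fix $\kappa\ge2$. A norm is *admissible* if

$$|v|\le\|v\|\le\kappa|v|\qquad\text{for all }v.$$

Every norm is admissible for some $\kappa$ after rescaling. Pairs of points are ordered by length, with ties broken by their indices, so all MSTs are unique.

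### A. Pairwise FR Statistic

The Friedman–Rafsky (FR) statistic $R_{ij}$ is the number of dichotomous edges in the MST of classes $i$ and $j$ alone. The pairwise upper bound on the BER is estimated by

$$U^{\rm pw}=\frac1n\sum_{i<j}R_{ij}.$$

### B. Generalized FR Statistic

Let $T$ be the MST of all the points, and let $R^{(ij)}$ count its edges between classes $i$ and $j$. The estimate of $G$ in [1] is

$$U=\frac1n\sum_{i<j}R^{(ij)}.$$

For $m=2$ the two statistics coincide.

### C. Model of Computation

Arithmetic operations, floor, logarithm, random bits and evaluations of the norm have unit cost. Implicit constants depend only on $d$ and $\kappa$ unless stated otherwise. An *$\varepsilon$-approximation* is an output that is within $\varepsilon$ of its target with probability at least $2/3$.

## III. Bounds on the Computational Cost

We first recall the hardness result that we need, and then give the new bounds.

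### A. Exact Computation

BCP asks for the least Euclidean distance between two given sets of at most $k$ points each.

The Orthogonal Vectors Hypothesis (OVH) concerns detecting an orthogonal pair between two sets of $k$ Boolean vectors. It says that for every $\delta>0$ there is a $c$ such that no randomized algorithm does this in dimension $c\log k$ in time $O(k^{2-\delta})$.

Saha, Xu and Ye [12, Theorem 1.2] prove the following. Let $d(k)\to\infty$ be computable in time $k^{o(1)}$. Under OVH, BCP in dimension $d(k)$, with integer coordinates of $k^{o(1)}$ bits, requires time $k^{2-o(1)}$.

Only Theorem 3 uses this result.

### B. Proposed Upper Bounds

**Theorem 1.** *Fix $d$ and $\kappa$, and let $0<\varepsilon\le1$. The following hold for every data set and admissible norm, with expectations taken over the algorithm's random bits.*

*(a) Unbiased estimates $\hat R^{(ij)}$ of all the $R^{(ij)}$, represented by a list of weighted edges, can be computed in expected time $O(n\log n+\varepsilon^{-2})$. The expected number of norm evaluations is $O(\varepsilon^{-2})$. With $\hat U=n^{-1}\sum_{i<j}\hat R^{(ij)}$,*

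$$\mathbb E(\hat U-U)^2\le\varepsilon^2,\qquad \sum_{i<j}\mathbb E\big(\hat R^{(ij)}-R^{(ij)}\big)^2\le\varepsilon^2n^2. \tag{2}$$

*(b) An unbiased estimate of $U^{\rm pw}$ with variance at most $\varepsilon^2$ can be computed in expected time $O(mn\log n+m^2\varepsilon^{-2})$. The expected number of norm evaluations is $O(m^2\varepsilon^{-2})$.*

### C. Proposed Lower Bounds

The first lower bound uses no complexity hypothesis. The algorithm is given the data set and may evaluate an unknown admissible norm at any vectors it chooses. All other computation is free.

**Theorem 2.** *Fix $d\ge3$ and $\kappa\ge2$. Let $n\ge16m$ and $0<\varepsilon\le1/32$. In the worst case over data sets and admissible norms, the optimal expected number of evaluations for an $\varepsilon$-approximation is*

$$\Theta\big(\min\{n,1/\varepsilon\}^2\big)\ \text{ for }U,\qquad \Theta\big(\min\{n,m/\varepsilon\}^2\big)\ \text{ for }U^{\rm pw}.$$

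In this model the global statistic is cheaper by a factor of exact order $m^2$ when $m/n\le\varepsilon\le1/32$. For exact computation, the two statistics have the same order of cost.

The second lower bound is for the Euclidean norm.

**Theorem 3.** *Assume OVH. Fix rational numbers $\beta\ge1/2$ and $\gamma\ge0$ with $1/2<\beta+\gamma\le1$, a number $\delta>0$, and a computable function $\varphi$. Consider Euclidean data sets with $m=\lceil n^\gamma\rceil+1$ classes and $L$-bit integer coordinates. No randomized algorithm computes an $n^{-\beta}$-approximation of $U^{\rm pw}$, for all such data sets in all dimensions $d$, in expected time*

$$\varphi(d)\,L^{O(1)}\,n^{2(\beta+\gamma)-\delta},$$

*where the exponent of $L$ does not depend on $d$. For $\gamma=0$ we have $m=2$, so the statement also applies to $U$.*

Under OVH, accuracy $n^{-1/2}$ is therefore the threshold, on the scale of powers of $n$, for running times $\varphi(d)n^{1+o(1)}$. At that accuracy the global statistic takes log-linear time. For $m\approx n^\gamma$ with $0<\gamma\le1/2$, the pairwise statistic needs time $(m^2n)^{1-o(1)}$ in the same dimension-uniform sense.

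In a particular dimension, faster BCP algorithms do improve Theorem 1.

**Proposition 1.** *Fix $d$, and suppose that a bichromatic closest pair of $k$ points in $\mathbb R^d$ can be found in expected time $O(k^\alpha)$, where $1<\alpha\le2$. For Euclidean data with distinct interpoint distances and $1/n\le\varepsilon\le n^{-1/2}$, unbiased estimates satisfying (2) can be computed in expected time*

$$O\big(n\log n+n\,(n\varepsilon^2)^{1-\alpha}\big).$$

For $d\ge3$ one may take $\alpha=2-2/(\lceil d/2\rceil+1)$ by [7, Corollary 6.4]. The bound then interpolates between the exact algorithm of [7] and log-linear time.

Appendices A–D prove Theorems 1–3 and Proposition 1, in that order.

## IV. Learning the Bounds from Data

The estimator has three steps.

1. Find pairs of point sets, of total size $O(n)$, such that every MST edge is the shortest link between the two sets of some pair. Do not compute these links.
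2. Run Prim's algorithm from a random point with a random budget, computing a link only when the search needs it. Points next to expensive links are chosen more often and receive larger budgets.
3. Report at most three tree edges, each weighted by the inverse of its probability of being reported. Average over independent runs.

The unequal weights are essential. A uniform edge sampler recovers the entire tree in $O(n\log n)$ draws. By Theorem 2, such a sampler needs $\Omega(n/\log n)$ norm evaluations per draw in the worst case when $d\ge3$, if its preprocessing, like ours, makes none.

The next result shows that log-linear time preserves the statistical accuracy of the estimator in [1].

**Theorem 4.** *Fix $d$ and an admissible norm. Let the data be an i.i.d. sample from classes with densities, and apply Theorem 1(a) with $\varepsilon^2=1/(n\log n)$. The expected time is $O(n\log n)$, and*

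$$\mathbb E\hat U=\mathbb EU,\qquad \mathbb E(\hat U-G)^2\le\mathbb E(U-G)^2+\frac1{n\log n}.$$

*Moreover, $\sqrt n(\hat U-U)\to0$ in mean square, uniformly over the densities, the priors and $m$.*

Any limit law for $U$ at scale $n^{-1/2}$ thus holds for $\hat U$ as well. The proof is in Appendix E.

## V. Conclusion

In fixed dimension, the generalized FR statistic can be estimated to error $o(n^{-1/2})$ in expected log-linear time on every data set. The dependence on accuracy and the $m^2$ advantage over the pairwise statistic are optimal in the senses of Theorems 2 and 3.

The constants in our algorithm grow at least exponentially with $d$, and we report no experiments. The lower bounds concern these two statistics on worst-case data, and do not apply to every estimator of $G$. The best Euclidean exponent in each individual dimension $d\ge4$ remains open.

## Appendix

Distances and diameters refer to $\|\cdot\|$ unless they are called Euclidean.

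### A. Theorem 1

We need three lemmas. The first two replace the complete graph by a sparse graph whose edge lengths may be expensive to learn.

**Lemma 1.** *In time $O(n\log n)$, without evaluating the norm, one can list pairs $g=(A_g,B_g)$ of nonempty sets of data points such that, for every admissible norm:*

1. *$\max\{\operatorname{diam}A_g,\operatorname{diam}B_g\}<\operatorname{dist}(A_g,B_g)$;*
2. *every edge of $T$ joins $A_g$ to $B_g$ for some $g$;*
3. *$\sum_g(|A_g|+|B_g|)=O(n)$.*

*Proof.* Put $\sigma=1/(10\kappa)$. In time $O(n\log n)$, the algorithm of [17] builds a binary tree on the points and $O(n)$ pairs $(A,B)$ of its nodes. Every two points are separated by one of these pairs. The Euclidean diameters of $A$ and $B$ are at most $\sigma$ times their Euclidean distance. We use both orders of each pair.

Choose representatives $a\in A$ and $b\in B$, and put $r(A,B)=|b-a|$. Partition the Euclidean unit sphere into $O(1)$ parts of Euclidean diameter at most $\sigma$. The *type* of $(A,B)$ is the part containing the direction of $b-a$.

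For $x\in A$ and $y\in B$ we have $|(y-x)-(b-a)|\le2\sigma r(A,B)$. Hence $|y-x|/r(A,B)\in[0.9,1.1]$, and the directions of $y-x$ and $b-a$ differ by at most $4\sigma$.

Let $r_\theta(x)$ be the least $r(A,B)$ over pairs of type $\theta$ with $x\in A$, when there is such a pair. All these numbers are found in time $O(n)$ by passing minima down the binary tree. We claim that if $xy\in T$ is separated by a pair of type $\theta$ with $x$ in its first set, then

$$0.9\,r_\theta(x)\le|y-x|\le1.1\kappa\,r_\theta(x). \tag{3}$$

The left inequality is immediate. For the right one, take $y'$ in the second set of a pair attaining $r_\theta(x)$. Write $y-x=\rho u$ and $y'-x=\rho'u'$ with $|u|=|u'|=1$. Then $\rho'\le1.1r_\theta(x)$ and $|u-u'|\le9\sigma$. If $\rho>\kappa\rho'$, then $\|y'-x\|<\|y-x\|$ and

$$\|y-y'\|\le(\rho-\rho')\|u\|+9\kappa\sigma\rho'\le\|y-x\|-0.1\rho'.$$

This makes $xy$ the strictly longest side of a triangle, contradicting $xy\in T$. So (3) holds.

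Call an integer $j$ *active* for $x$ if $[2^j,2^{j+1})$ meets one of the intervals in (3). Each point has $O(1)$ active integers. For each $j$, group the points for which $j$ is active by the cells of a grid of side $2^j/(8\kappa d)$. List every pair of nonempty groups whose cell centers have Euclidean distance in $[2^{j-1},3\cdot2^j]$.

Each group has diameter at most $2^j/8$, and listed groups are at distance at least $3\cdot2^j/8$. This gives property 1. If $xy\in T$ and $|y-x|\in[2^j,2^{j+1})$, then $j$ is active for both endpoints and their groups are listed. This gives property 2. Each group is in $O(1)$ listed pairs, which gives property 3. Sorting and searching the cell indices takes time $O(n\log n)$. ∎

Form a multigraph $\mathcal H$ on the data points. For each listed pair $g$, it has one edge joining arbitrary representatives of $A_g$ and $B_g$. Let $e(g)$ be the least pair of points between $A_g$ and $B_g$. Order the edges of $\mathcal H$ by $e(g)$, breaking ties by position in the list.

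**Lemma 2.** *The graph $\mathcal H$ is connected, and $g\mapsto e(g)$ maps its MST bijectively onto $T$.*

*Proof.* Run Kruskal's algorithm on $\mathcal H$ and on the complete graph together. Suppose their components agree just before the pair $e$ is processed.

If $e$ joins $A_g$ to $B_g$, property 1 shows that each of these two sets already lies within one component. Thus every $g$ with $e(g)=e$ joins the same components as $e$ does. In particular, if $e\notin T$, neither algorithm merges anything.

If $e\in T$, take $g$ from property 2. Then $e(g)=e$, because a smaller link between $A_g$ and $B_g$ would already have connected the endpoints of $e$. So both algorithms perform the same single merge, and their components continue to agree. ∎

The next lemma is the main step.

**Lemma 3.** *Let a connected loopless multigraph $(V,E)$ with $|V|\ge2$ be given by adjacency lists. Its edges are totally ordered by hidden keys. Revealing the key of $g$ takes expected time $O(t_g)$, where $t_g\ge1$ is known.*

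*There is a number $S\le8\sum_g\sqrt{t_g}$ with the following property. After $O(S+|E|)$ preprocessing, one can draw independent copies of a random function $Z\ge0$ on the MST edges, each in expected time $O(1)$. Each copy is nonzero on at most three edges, and*

$$\mathbb EZ(g)=1\ \text{ for every MST edge }g,\qquad \mathbb E\Big(\sum_gZ(g)\Big)^2\le480S^2. \tag{4}$$

*Proof.* Let $h_v\ge0$ be the least integer with $16^{h_v}\ge\sum_{g\ni v}t_g$. Define

$$S=\sum_v4^{h_v},\qquad w(C)=\sum_{v\in C}8^{h_v}\quad(C\subseteq V).$$

We call $w(C)$ the *mass* of $C$. Since $4^{h_v}\le4\sum_{g\ni v}\sqrt{t_g}$, we have $S\le8\sum_g\sqrt{t_g}$.

In Kruskal's algorithm, each MST edge $g$ merges two components. Let $C_g$ be the one of smaller mass. In case of a tie, take the one containing the endpoint of $g$ with smaller index.

*The draw.* Choose a vertex $v$ with probability $4^{h_v}/S$, using a table of length $S$. Then choose a level $l\ge h_v$ with probability $2^{h_v-l-1}$. With probability $1-16^{-l}$, return $Z=0$. These choices take constant expected time. The draw continues with a given $(v,l)$, $l\ge h_v$, with probability

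$$\frac{8^{h_v}}{2S\cdot32^l}. \tag{5}$$

If it continues, run Prim's algorithm from $K=\{v\}$. As long as $K\ne V$ and $w(K)\le2\cdot8^l$, reveal the edges at the newest vertex and add the least edge leaving $K$. Report every MST edge $g$ such that

$$v\in C_g,\qquad 8^{l-1}<w(C_g)\le8^l. \tag{6}$$

*The search identifies these edges.* Let $\{v\}=D_0\subset D_1\subset\dots\subset V$ be the successive Kruskal components of $v$. Let $g_j$ be the edge that merges $D_j$ with $D_{j+1}\setminus D_j$. Any edge satisfying (6) is some $g_j$ with $C_{g_j}=D_j$.

The edge $g_j$ is the least edge leaving $D_j$. Each of the two components it merges is connected by smaller edges. An unhalted Prim search therefore exhausts $D_j$, takes $g_j$, and then exhausts $D_{j+1}$ using edges smaller than $g_j$. So the $g_j$ are exactly the successive maxima among the edges that the search takes.

Suppose $w(D_j)\le8^l$. Then the halted search finds $g_j$ and knows $w(D_j)$. If it also finds $g_{j+1}$ or reaches $V$, it knows the masses of both merged components. Otherwise $w(D_{j+1})>2\cdot8^l$, so $D_j$ is the strictly lighter component. In both cases it can decide (6).

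If $g_j$ is reported, then $w(D_{j+1})\ge2w(D_j)$. Hence at most three edges satisfy (6).

*Running time.* The vertices whose edges are revealed have total mass at most $2\cdot8^l$. For these vertices,

$$\sum_u\sum_{g\ni u}t_g\le\sum_u(8^{h_u})^{4/3}\le(2\cdot8^l)^{4/3}=O(16^l).$$

This also bounds the number of edges examined. There are at most $2\cdot8^l$ Prim steps. With a Fibonacci heap [21], the search takes expected time $O(16^l+l\,8^l)=O(16^l)$. Given $l$, it is run with probability $16^{-l}$, so a draw takes expected time $O(1)$.

*Moments.* Each MST edge $g$ satisfies the mass condition in (6) for exactly one level $l\ge0$. Every $v\in C_g$ has $h_v\le l$. Summing (5) over these vertices, $g$ is reported with probability

$$\pi_g=\frac{w(C_g)}{2S\cdot32^l}.$$

Set $Z(g)=1/\pi_g$ if $g$ is reported, and $Z(g)=0$ otherwise. Then $\mathbb EZ(g)=1$. Since $32^l=(8^l)^{5/3}<32\,w(C_g)^{5/3}$ and at most three terms are nonzero,

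$$\mathbb E\Big(\sum_gZ(g)\Big)^2\le3\sum_g\frac1{\pi_g}\le192\,S\sum_gw(C_g)^{2/3}. \tag{7}$$

Consider the sum of $w(C)^{2/3}$ over the current components in Kruskal's algorithm. It starts at $S$ and stays positive. A merge of masses $a\le b$ lowers it by

$$a^{2/3}+b^{2/3}-(a+b)^{2/3}\ge(2-2^{2/3})a^{2/3}\ge0.4\,a^{2/3},$$

because the left side increases with $b$. Thus $\sum_gw(C_g)^{2/3}\le2.5S$, and (7) gives (4). ∎

We now prove Theorem 1. Apply Lemma 3 to $\mathcal H$ with $t_g=|A_g||B_g|$, finding $e(g)$ by exhaustive search. By Lemma 1,

$$S\le4\sum_g(|A_g|+|B_g|)=O(n).$$

In each draw, add $Z(g)$ to the entry $(i,j)$ whenever $e(g)$ joins classes $i<j$. By Lemma 2, the resulting array is unbiased for $(R^{(ij)})$. Both its sum of squares and the square of its sum are at most $(\sum_gZ(g))^2$. Averaging $\lceil480S^2/(\varepsilon n)^2\rceil=O(\varepsilon^{-2})$ draws proves (a).

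For (b), let $n_i$ be the class sizes, and preprocess every pair of classes. This takes time $O(mn\log n)$, since $\sum_{i<j}(n_i+n_j)=(m-1)n$.

Choose $i$ as the label of a uniform point and $j$ uniformly among the other labels. The pair $\{i,j\}$ then has probability $\omega_{ij}=(n_i+n_j)/((m-1)n)$. Make one draw for $R_{ij}$ and divide it by $n\omega_{ij}$. The result is unbiased for $U^{\rm pw}$, and its second moment is

$$O\Big(\sum_{i<j}\frac{(n_i+n_j)^2}{n^2\omega_{ij}}\Big)=O(m^2).$$

Averaging $O(m^2\varepsilon^{-2})$ draws proves (b). ∎

### B. Theorem 2

The following construction turns one comparison of distances into a large change in the counts. Let $z$ be the last coordinate vector, and take an admissible norm with $\|z\|=1$. Suppose we have:

- finite sets $A\ne\emptyset$ and $P$ within distance $0.02$ of $0$;
- a finite set $B\ne\emptyset$ within distance $0.02$ of $z$;
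- distinct points $c_2,\dots,c_m$ with a common last coordinate in $[0.1,0.7]$, such that $0.2\le\|c_j\|\le0.7$ and $0.8\le\|c_j-z\|\le1.1$.

For $r=0,\dots,q-1$, *block $r$* is the translate of $A\cup B\cup\{c_2,\dots,c_m\}$ by $3rz$. A final, possibly empty, block $P+3qz$ serves as padding. Copies of $c_j$ have label $j$, and all other points have label 1.

**Lemma 4.** *In this data set, $R_{ij}=q$ for $2\le i<j$, and*

$$R_{1j}=\begin{cases}q,&\operatorname{dist}(A,B)<\operatorname{dist}(c_j,B),\\2q,&\operatorname{dist}(A,B)>\operatorname{dist}(c_j,B).\end{cases}$$

*Proof.* Consider classes 1 and $j$. Distances within a block are at most $1.12$, and distances between blocks are at least $1.96$. Consecutive nonempty blocks contain two points of label 1 at distance at most $2.04$. By comparing last coordinates, a copy of $c_j$ is at distance at least $2.08$ from every other block. So Kruskal's algorithm first completes each block and then joins the blocks by edges that are not dichotomous.

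Within a full block, $A$ and $B$ each become connected by edges of length at most $0.04$. Next, $c_j$ joins $A$ by one dichotomous edge of length in $[0.18,0.72]$. All edges from $A\cup\{c_j\}$ to $B$ have length at least $0.78$. The shortest of them completes the block, and it is dichotomous exactly in the second case.

Now consider classes $i,j\ge2$. The $q$ edges within blocks have length at most $1.4$ and are taken first. Edges of length 3 between equal labels then connect the blocks. All other dichotomous edges are longer than 3, because $c_i-c_j$ is nonzero and orthogonal to $z$. ∎

Given $n\ge16m$ and $\varepsilon\le1/32$, put

$$\Lambda=\min\Big\{\frac n2,\frac{m-1}{4\varepsilon}\Big\},\qquad q=\Big\lfloor\frac{2\varepsilon n}{m-1}\Big\rfloor+1. \tag{8}$$

Then $\Lambda\ge8(m-1)$ and $q\le n/\Lambda$. If $|A|,|B|\le\lceil\Lambda/4\rceil$, a full block has at most $\Lambda/2+2+\Lambda/8\le7\Lambda/8$ points. The full blocks thus use at most $7n/8$ points, and we choose $P$ to bring the total to $n$.

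Suppose the same case of Lemma 4 holds for every $j$. Then $U^{\rm pw}$ takes one of two known values, which differ by

$$(m-1)q/n>2\varepsilon. \tag{9}$$

*The hard norms.* Let $\|\cdot\|_0$ have unit ball

$$K_0=\Big\{v:\ |v_d|+\sum_{i<d}v_i^2\le1\Big\}.$$

This body is strictly convex. It lies between the Euclidean balls of radii $1/2$ and $1$. We display coordinates $1,2,d$ only, and set the others to zero.

Let $k=\lceil\Lambda/4\rceil$ and $\tau_\mu=\mu/(200k)$. For $1\le\mu,\nu\le k$, define

$$a_\mu=(-\tau_\mu,0,\tau_\mu^2),\qquad b_\nu=(0,\tau_\nu,1-\tau_\nu^2),\qquad c=(-\tfrac12,0,\tfrac14).$$

Set $A=\{a_\mu\}$ and $B=\{b_\nu\}$. The vectors $u_{\mu\nu}=b_\nu-a_\mu$ and $b_\nu-c$ are distinct boundary points of $K_0$ with positive last coordinate. No two of them are parallel. We can therefore choose closed cones $\Gamma_{\mu\nu}=-\Gamma_{\mu\nu}$ that meet one another only at $0$, contain $u_{\mu\nu}$ in their interiors, and contain no vector of $B-c$.

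For $\zeta>0$, let $\|\cdot\|_{\mu\nu}$ have unit ball

$$K_{\mu\nu}=\operatorname{conv}\big(K_0\cup\{\pm(1+\zeta)u_{\mu\nu}\}\big).$$

Since $|u_{\mu\nu}|<1$, for small $\zeta$ these norms are admissible and give $z$ length 1. We claim that, for small $\zeta$,

$$\|v\|_{\mu\nu}=\|v\|_0\qquad\text{for all }v\notin\Gamma_{\mu\nu}. \tag{10}$$

Consider pairs $(v,\psi)$ in which $v\in\partial K_0$ lies outside the interior of $\Gamma_{\mu\nu}$, and $\psi$ is a linear functional with $\psi(v)=1$ and $|\psi|\le1$ on $K_0$. Every such $v$ has such a $\psi$, and the pairs form a compact set. Strict convexity gives $|\psi(u_{\mu\nu})|<1$ throughout this set. Hence, for small $\zeta$, every such $\psi$ satisfies $|\psi|\le1$ on $K_{\mu\nu}$. It follows that $\|v\|_{\mu\nu}\ge1$. Since $K_0\subset K_{\mu\nu}$, this proves (10).

Fix such a $\zeta$. For sufficiently small $\xi>0$, all vectors $b_\nu-(c+\xi z)$ lie outside the cones and have $\|\cdot\|_0$-length strictly between $1/(1+\zeta)$ and 1. Choose distinct points $c_2,\dots,c_m$ at the height of $c+\xi z$, close enough to it that the same is true of every $b_\nu-c_j$.

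We have $0.5<|c|\le\|c\|_0<0.7$ and $0.9<|c-z|\le\|c-z\|_0=1$. All our norms lie between $|\cdot|$ and $\|\cdot\|_0$. So the hypotheses of Lemma 4 hold for all of them once the $c_j$ are close enough to $c$.

Under $\|\cdot\|_0$ we have $\operatorname{dist}(A,B)=1>\operatorname{dist}(c_j,B)$ for all $j$. Under $\|\cdot\|_{\mu\nu}$ we have $\operatorname{dist}(A,B)\le1/(1+\zeta)<\operatorname{dist}(c_j,B)$ for all $j$. The data set is the same in both cases.

*Counting evaluations.* Run an algorithm under these two norms with the same random bits. With probability at least $1/3$ both outputs are within $\varepsilon$ of their targets, and then they differ by (9). By (10), they can differ only if the run under $\|\cdot\|_0$ evaluates a nonzero vector of $\Gamma_{\mu\nu}$. Summing over the $k^2$ cones, the expected number of evaluations under $\|\cdot\|_0$ is at least

$$\frac{k^2}3\ge\frac{\Lambda^2}{48}=\Omega\big(\min\{n,m/\varepsilon\}^2\big).$$

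This is the lower bound for $U^{\rm pw}$.

For $U$, use the two-class construction. Replace $m-2$ of its at least $n/8$ padding points by very distant points with labels $3,\dots,m$. Under each of the norms, this adds exactly $m-2$ dichotomous edges. The same argument gives $\Omega(\min\{n,1/\varepsilon\}^2)$.

The matching upper bounds follow from Theorem 1 and Chebyshev's inequality, or from evaluating all $\binom n2$ distances when that is cheaper. ∎

### C. Theorem 3

Suppose such an algorithm exists. Let $A_0,B_0\subset\mathbb Z^{d}$ be a BCP instance with at most $k$ points in each set, where $k$ is large. Put

$$n=\lceil(16k)^{1/(\beta+\gamma)}\rceil,\qquad \varepsilon=n^{-\beta},\qquad m=\lceil n^\gamma\rceil+1.$$

Then $n\ge16m$ and $\varepsilon\le1/32$. In (8) we have $\Lambda/4\ge n^{\beta+\gamma}/16\ge k$.

Let the integer $\rho\ge1$ bound the Euclidean norms of the input points, and let $M$ be the least power of two with $M\ge100\rho$. For an integer $D\in[0,4\rho^2]$, we show how to decide whether $\operatorname{dist}(A_0,B_0)^2\le D$.

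Fix $b_0\in B_0$. In $\mathbb R^{d+2}$, set

$$A=\{(a/M,0,0):a\in A_0\},\quad B=\{(b/M,0,1):b\in B_0\},\quad c_j=(b_0/M,\eta_j,1/8).$$

Here the $\eta_j$ are distinct positive dyadic numbers satisfying

$$\frac D{M^2}<\eta_j^2-\frac{15}{64}<\frac{D+1}{M^2}.$$

The permitted interval for $\eta_j$ lies in $(0,1/2)$, so its length is at least $M^{-2}$. Thus $O(\log M+\log m)$ bits suffice. Also $|c_j|^2\in[0.25,0.251]$ and $|c_j-z|^2\in[1,1.001]$, so the hypotheses of Lemma 4 hold. We have

$$\operatorname{dist}(A,B)^2=1+\frac{\operatorname{dist}(A_0,B_0)^2}{M^2},\qquad \operatorname{dist}(c_j,B)^2=\eta_j^2+\frac{49}{64}.$$

The number $\operatorname{dist}(A_0,B_0)^2$ is an integer. If it is at most $D$, the first case of Lemma 4 holds for all $j$. Otherwise the second case holds for all $j$.

Choose dyadic padding points and rescale to integer coordinates of $O(\log M+\log n)$ bits. By (9), one call to the algorithm decides between the two cases with probability at least $2/3$. Binary search over $D$, with majority votes, solves BCP using $(\log M)^{O(1)}$ calls.

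Finally, let $d(k)$ be the largest $j\le\log k$ such that $\varphi(3),\dots,\varphi(j+2)$ are all at most $\log k$ and are each computed within $\log k$ steps. Take $d(k)=1$ if there is no such $j$. This function tends to infinity and is computable in time $k^{o(1)}$. For inputs in dimension $d(k)$ with coordinates of $k^{o(1)}$ bits, the total expected time is

$$k^{o(1)}\big(n+n^{2(\beta+\gamma)-\delta}\big)=k^{o(1)}\big(k^{1/(\beta+\gamma)}+k^{2-\delta/(\beta+\gamma)}\big).$$

Both exponents are less than 2. Halting the algorithm at a large constant multiple of this time keeps its error probability bounded below $1/2$. This contradicts the result of [12] stated in Section III-A. ∎

### D. Proposition 1

Put $k_0=1/(n\varepsilon^2)\in[1,n]$ and $k_g=|A_g|+|B_g|$. Call an edge $g$ of $\mathcal H$ *cheap* if $k_g\le k_0$, and *expensive* otherwise. Let $N_0$ be the number of expensive edges.

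Reveal all cheap edges with the assumed BCP algorithm. Since $\sum_gk_g=O(n)$, this takes expected time $O(nk_0^{\alpha-1})$. Compute their minimal spanning forest $F$. The other cheap edges cannot belong to the MST of $\mathcal H$, so delete them.

Now run Kruskal's algorithm with all expensive edges placed first. Let $F_0\subseteq F$ be the set of cheap edges that it accepts. These edges belong to the true MST: their endpoints are not connected even by all expensive edges together with the smaller cheap edges. Also $|F_0|\ge n-1-N_0$, so $|F\setminus F_0|\le N_0$.

Count the contribution of $F_0$ exactly, contract it, and delete loops. These steps take time $O(n\log n)$. If one vertex remains, we are done. Otherwise apply Lemma 3, with $t_g=1$ for cheap edges and $t_g=k_g^\alpha$ for expensive edges. Then

$$S=O\Big(\sum_{k_g>k_0}k_g^{\alpha/2}\Big)=O\big(nk_0^{\alpha/2-1}\big).$$

As in Appendix A, (2) follows by averaging

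$$O\big(1+S^2/(\varepsilon n)^2\big)=O\big(1+k_0^{\alpha-2}\varepsilon^{-2}\big)=O\big(nk_0^{\alpha-1}\big)$$

draws. ∎

### E. Theorem 4

The points are almost surely distinct. Discard empty classes, and return $\hat U=0=U$ if only one class remains. Conditionally on the sample, $\hat U-U$ has mean zero and second moment at most $1/(n\log n)$. Hence $\mathbb E\hat U=\mathbb EU$ and

$$\mathbb E(\hat U-G)^2=\mathbb E(U-G)^2+\mathbb E(\hat U-U)^2,\qquad n\,\mathbb E(\hat U-U)^2\le\frac1{\log n}.$$

The running time is that of Theorem 1(a). ∎
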